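# The Triangular Factor: Closed-Form Kernel Alignment in Three Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Among all $q$-dimensional configurations, classical multidimensional scaling gives the one whose linear kernel is best aligned, in the sense of the *RV coefficient*, with a given centered kernel. This theorem underlies a recent account of dimensionality reduction as kernel alignment, where it is proved by turning the cosine into a distance and invoking the Hoffman–Wielandt inequality. We give a direct proof. Any configuration can be rotated so that its $j$-th weighted coordinate vector is orthogonal to the first $j-1$ eigenvectors of the target. The theorem is then one line of three inequalities: a weighted mean is at most its largest term, Cauchy–Schwarz, and squares are nonnegative. The same line gives the optimal value, all maximizers, and the nearest-point property. It covers arbitrary weights, indefinite targets and repeated eigenvalues, and uses no matrix approximation theorem or eigenvalue inequality.

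## 1 Introduction

Many methods of dimensionality reduction end with the same step: diagonalize a centered matrix and keep its leading eigenvectors. *The Kernel Inner Product Space* (Anonymous, n.d.), henceforth the source paper, explains this step through the RV coefficient of Robert & Escoufier (1976). Its main theorem (Theorem 2 there) says that the best-aligned linear output kernel keeps the $q$ largest eigenvalues of the target, with negative ones replaced by zero. Its alignment ceiling and its unification of the spectral methods both follow from that theorem.

The nearest-point form of the statement is classical. It descends from Eckart & Young (1936), is due in the setting of multidimensional scaling to Mardia (1978), and is treated under centering constraints by Dax (2020). The usual proofs take one of two routes. The first compares the spectra of two matrices, through the inequality of Hoffman & Wielandt (1953), as in the source paper, or its extension by Mirsky (1960), as in Bertsimas et al. (2017). The second splits the target into positive and negative parts, so as to reduce to the Eckart–Young theorem (Jia et al., 2021; Chapman et al., 2023). That theorem needs its own proof. Recent accounts obtain it from von Neumann's trace inequality (Bandeira et al., 2026), Weyl's inequalities (Shiozaki, 2026), or majorization (Noferini & Poloni, 2026). The most elementary accounts reduce it to finding a best-fitting subspace, and then either bound a system of weights, as in Fan (1949), or choose a basis of the subspace adapted to the singular vectors of the target (Blum et al., 2020, Chapter 3).

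This note bounds the cosine directly. It borrows the dimension count behind the adapted basis of Blum et al., which is the closest earlier argument and goes back to the Courant–Fischer principle. We apply that count to the *axes of the embedding*. The result is a familiar object, a semi-definite Cholesky factor (see Higham, 2009) written in the eigenbasis of the target. Passing from a triangular product $ZZ^\top$ to $Z^\top Z$, as we do to compute a norm, is also familiar from the LR algorithm of Rutishauser (1958). Our contribution is the observation that the column lengths of this one factor control both the numerator and the denominator of the RV coefficient, which makes all the reductions above unnecessary. We know of no earlier proof along these lines.

Section 2 fixes the setting. Section 3 states the theorem, presents the argument and compares it with the earlier ones. Appendix A contains the complete proofs, which assume only the spectral theorem and the Cauchy–Schwarz inequality.

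## 2 Kernels and Their Factors

### 2.1 The Alignment Problem

We keep the setting of the source paper. The $n$ individuals have weights $f_i>0$ summing to one, so that $\sqrt f$ is a unit vector. With $\Pi=\operatorname{diag}(f)$, the weighted centering operator is

$$Q:=\Pi^{1/2}(I-\mathbf 1f^\top)=\big(I-\sqrt f\sqrt f^{\,\top}\big)\,\Pi^{1/2}. \tag{1}$$

The **kernel space** $\mathcal K_n$ consists of the symmetric $n\times n$ matrices with $K\sqrt f=0$. It carries the inner product $\langle K,L\rangle=\operatorname{Tr}(KL)$ and its norm $\|\cdot\|$. For nonzero kernels,

$$\mathrm{RV}(K,L):=\frac{\langle K,L\rangle}{\|K\|\,\|L\|}.$$

Fix $1\le q\le n$. A configuration $Y\in\mathbb R^{n\times q}$ has output kernel $K_Y:=QYY^\top Q^\top$. We write $\mathcal S_q$ for the cone of positive semi-definite elements of $\mathcal K_n$ of rank at most $q$.

The target is any $K_X\in\mathcal K_n$, possibly indefinite, with orthonormal eigenvectors $u_1,\dots,u_n$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Its *clipped truncation* is

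$$K^\star:=\sum_{j=1}^q\lambda_j^+\,u_ju_j^\top,\qquad \lambda_j^+:=\max(\lambda_j,0),$$

and orthonormality gives

$$\langle K_X,K^\star\rangle=\|K^\star\|^2=\sum_{j=1}^q(\lambda_j^+)^2. \tag{2}$$

### 2.2 From a Factor to a Configuration

By the spectral theorem, a symmetric matrix is positive semi-definite of rank at most $q$ exactly when it equals $WW^\top$ for some $W\in\mathbb R^{n\times q}$. We call such a $W$ a *factor*. The weights matter only in passing between factors and configurations.

**Lemma 1** (Realization)**.** *If $W$ is a factor of $K\in\mathcal S_q$, then $K=K_Y$ for $Y=\Pi^{-1/2}W$. Conversely, every output kernel $K_Y$ lies in $\mathcal S_q$.*

This recovers Theorem 1 of the source paper: optimizing over configurations is the same as optimizing over $\mathcal S_q$.

## 3 Alignment as a Sum over Axes

### 3.1 The Triangular Factor

An orthogonal change of the embedding axes changes the factor and leaves the kernel fixed. It is customary to use this freedom to make the columns orthogonal to *each other*. We use it to make them orthogonal to the leading eigenvectors of the *target*.

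**Lemma 2** (Triangular factor)**.** *Every $K\in\mathcal S_q$ can be written as*

$$K=\sum_{j=1}^q z_jz_j^\top,\qquad z_j\perp u_1,\dots,u_{j-1}. \tag{3}$$

The proof picks the axes from last to first, each subject to only $q-1$ linear conditions in $\mathbb R^q$. The resulting $z_j$ need not be mutually orthogonal, nonzero, or ordered by length.

### 3.2 The Optimum and the Ceiling

The vector $z_j$ meets only the eigenvalues $\lambda_j,\dots,\lambda_n$, none of which exceeds $\lambda_j^+$. Also, $\|K\|^2=\sum_{j,k}(z_j^\top z_k)^2$ is at least its diagonal part $\sum_j\|z_j\|^4$. Cauchy–Schwarz joins these two facts:

$$\boxed{\;\langle K_X,K\rangle=\sum_{j=1}^q z_j^\top K_Xz_j\;\overset{\text{(a)}}{\le}\;\sum_{j=1}^q\lambda_j^+\|z_j\|^2\;\overset{\text{(b)}}{\le}\;\|K^\star\|\Big(\sum_{j=1}^q\|z_j\|^4\Big)^{1/2}\;\overset{\text{(c)}}{\le}\;\|K^\star\|\,\|K\|.\;} \tag{4}$$

Dividing by $\|K_X\|\,\|K\|$ bounds the alignment, and (2) shows that $K^\star$ attains the bound.

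**Theorem 1** (Optimal alignment)**.** *Let $K_X\in\mathcal K_n$ have $\lambda_1>0$, and let $s$ be the number of positive terms among $\lambda_1,\dots,\lambda_q$.*

*(i)* (Configuration.) *$K^\star$ is a nonzero element of $\mathcal S_q$. It is the output kernel of the classical weighted scaling configuration*

$$Y^\star=\Pi^{-1/2}U_q(\Lambda_q^+)^{1/2},\qquad U_q=[u_1,\dots,u_q],\quad \Lambda_q^+=\operatorname{diag}(\lambda_1^+,\dots,\lambda_q^+).$$

*(ii)* (Optimality.) *Every nonzero $K\in\mathcal S_q$ satisfies*

$$\mathrm{RV}(K_X,K)\le \mathrm{RV}(K_X,K^\star)=\sqrt{\frac{\sum_{j=1}^q(\lambda_j^+)^2}{\sum_{i=1}^n\lambda_i^2}}.$$

*(iii)* (Maximizers.) *Equality holds exactly for the kernels*

$$K=c\sum_{j=1}^s\lambda_j\,v_jv_j^\top,\qquad c>0,\quad v_1,\dots,v_s\text{ orthonormal},\quad K_Xv_j=\lambda_jv_j. \tag{5}$$

*If $\lambda_q\le0$ or $\lambda_q>\lambda_{q+1}$, these are just the positive multiples of $K^\star$.*

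Items (i) and (ii) are Theorem 2 and Proposition 1 of the source paper. Item (iii) contains the uniqueness asserted in its proof, which for a cosine can only hold up to scale. When $q=n$ the condition $\lambda_q\le0$ is automatic, because $K_X\sqrt f=0$.

Each inequality in (4) accounts for one feature of classical scaling. Equality in (a) makes the columns *eigenvectors*, equality in (b) gives them *lengths* proportional to $(\lambda_j^+)^{1/2}$, and equality in (c) makes them *orthogonal*.

### 3.3 From Angle to Distance

The source paper derives the alignment theorem from a nearest-point theorem. Here the nearest-point theorem is a consequence of (4), obtained by completing a square.

**Corollary 1** (Projection onto the cone)**.** *In the setting of Theorem 1, every $K\in\mathcal S_q$ satisfies*

$$\|K_X-K\|^2\ge\|K_X-K^\star\|^2+\big(\|K\|-\|K^\star\|\big)^2. \tag{6}$$

*The points of $\mathcal S_q$ nearest to $K_X$ are the kernels (5) with $c=1$.*

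### 3.4 Why the Argument is Shorter

If the $z_j$ are taken along the principal axes of $K$, in decreasing order of length, then (c) is an equality, but (a) can fail term by term. For example, $K=2u_2u_2^\top+u_1u_1^\top$ has second column $u_1$, whose Rayleigh quotient is $\lambda_1$. The summed inequality is still true, but it is then a form of von Neumann's trace inequality, and proving it means controlling the overlaps between two eigenbases.

The triangular factor makes (a) true term by term. It gives up the orthogonality of the columns, but this costs nothing: the cross terms $(z_j^\top z_k)^2$ only enlarge the denominator of the cosine. Table 1 lists what each route needs once its cited results are unfolded.

Table 1: Routes to Theorem 1(ii), beyond the spectral theorem.

| route | reductions | core estimate |
|---|---|---|
| comparison of spectra (source paper) | cosine to distance; matrices to spectra | Hoffman–Wielandt: form the doubly stochastic matrix of overlaps, then use Birkhoff's theorem or summation by parts |
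| Eckart–Young via Weyl | cosine to distance; target to its positive part | Weyl's inequalities for the singular values of the residual, from the min–max principle |
| Eckart–Young via subspaces | cosine to distance; target to its positive part; matrices to subspaces | optimality of the leading subspace, by Fan's weights or an adapted basis |
| this note | a change of axes (Lemma 2) | the line (4) |

## 4 Conclusion

The closed-form solution of linear kernel alignment follows from a change of axes and three scalar inequalities. The rank constraint enters as the number of columns, negative eigenvalues are absorbed by $\lambda_j\le\lambda_j^+$, and the maximizers are read off the equality cases.

The argument has two limits. It relies on the Frobenius inner product, which is all the RV coefficient involves, and does not replace Mirsky's theorem for other unitarily invariant norms. It also relies on the output being linear, so it does not bear on the separate propositions of the source paper about non-linear readouts.

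## References

Anonymous. The kernel inner product space: Dimensionality reduction as kernel alignment. Manuscript under double-blind review, n.d.

Afonso S. Bandeira, Amit Singer, and Thomas Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

Dimitris Bertsimas, Martin S. Copenhaver, and Rahul Mazumder. Certifiably optimal low rank factor analysis. *Journal of Machine Learning Research*, 18, 2017. arXiv:1604.06837.

Avrim Blum, John Hopcroft, and Ravindran Kannan. *Foundations of Data Science*. Cambridge University Press, 2020.

James Chapman, Lennie Wells, and Ana Lawry Aguila. Unconstrained stochastic CCA: Unifying multiview and self-supervised learning. arXiv:2310.01012, 2023.

Achiya Dax. Low-rank matrix approximations over canonical subspaces. *Journal of Numerical Analysis and Approximation Theory*, 49(1):22–44, 2020.

Carl Eckart and Gale Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1(3):211–218, 1936.

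Ky Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35:652–655, 1949.

Nicholas J. Higham. Cholesky factorization. *WIREs Computational Statistics*, 1:251–254, 2009.

Alan J. Hoffman and Helmut W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20:37–39, 1953.

Xiaoxi Jia, Christian Kanzow, Patrick Mehlitz, and Gerd Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. arXiv:2105.08317, 2021.

Kanti V. Mardia. Some properties of classical multi-dimensional scaling. *Communications in Statistics – Theory and Methods*, 7(13):1233–1241, 1978.

Leon Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, 11(1):50–59, 1960.

Vanni Noferini and Federico Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

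P. Robert and Y. Escoufier. A unifying tool for linear multivariate statistical methods: The RV-coefficient. *Applied Statistics*, 25(3):257–265, 1976.

Heinz Rutishauser. Solution of eigenvalue problems with the LR-transformation. *National Bureau of Standards Applied Mathematics Series*, 49:47–81, 1958.

Ken Shiozaki. The Eckart–Young–Mirsky theorem. Online note, May 2026.

## A Proofs

*Proof of Lemma 1.* Since $\|W^\top\sqrt f\|^2=\sqrt f^{\,\top}K\sqrt f=0$, identity (1) gives $Q\Pi^{-1/2}W=W$. Hence $K_Y=WW^\top=K$. Conversely, $K_Y$ has the factor $QY$, and it is centered because $Q^\top\sqrt f=0$ by (1). □

*Proof of Lemma 2.* Let $W$ be a factor of $K$. For $j=q,q-1,\dots,1$ in turn, choose a unit vector $r_j\in\mathbb R^q$ orthogonal to the $q-1$ vectors

$$W^\top u_1,\dots,W^\top u_{j-1},\quad r_{j+1},\dots,r_q,$$

and put $z_j:=Wr_j$. The $r_j$ form an orthonormal basis of $\mathbb R^q$, so $\sum_jz_jz_j^\top=WW^\top=K$. For $i<j$, we have $u_i^\top z_j=(W^\top u_i)^\top r_j=0$. □

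*Proof of Theorem 1.* We check that $K^\star$ is achievable, justify (4), and read off its equality case.

*The configuration.* We have $\lambda_ju_j^\top\sqrt f=u_j^\top K_X\sqrt f=0$, so $u_j\perp\sqrt f$ whenever $\lambda_j>0$. Thus $K^\star$ is centered. It is nonzero because $\lambda_1>0$, and it has the factor $U_q(\Lambda_q^+)^{1/2}$. Lemma 1 gives (i).

*The bound.* Write $K$ as in (3). Step (a) of (4) holds because, for each $j$,

$$\lambda_j^+\|z_j\|^2-z_j^\top K_Xz_j=\sum_{i\ge j}(\lambda_j^+-\lambda_i)\,(u_i^\top z_j)^2, \tag{7}$$

and every term on the right is nonnegative. Step (b) is Cauchy–Schwarz for the vectors $(\lambda_j^+)_j$ and $(\|z_j\|^2)_j$ of $\mathbb R^q$. Step (c) holds because

$$\|K\|^2-\sum_j\|z_j\|^4=\sum_{j\ne k}(z_j^\top z_k)^2. \tag{8}$$

Hence $\mathrm{RV}(K_X,K)\le\|K^\star\|/\|K_X\|$. By (2), this bound equals $\mathrm{RV}(K_X,K^\star)$ and has the value stated in (ii).

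*The equality case.* Suppose that $K\neq0$ gives equality throughout (4). By (7), $z_j$ has components only along eigenvectors of eigenvalue $\lambda_j^+$, so $K_Xz_j=\lambda_j^+z_j$. Equality in Cauchy–Schwarz gives $\|z_j\|^2=c\lambda_j^+$ for a common $c>0$, so $z_j\neq0$ exactly for $j\le s$. By (8), the $z_j$ are mutually orthogonal. Setting $v_j=z_j/\|z_j\|$ for $j\le s$ gives (5).

Conversely, a kernel (5) lies in $\mathcal S_q$ by the argument used for $K^\star$. It has $\langle K_X,K\rangle=c\|K^\star\|^2$ and $\|K\|=c\|K^\star\|$, so it attains the bound.

Finally, either of the conditions $\lambda_q\le0$ and $\lambda_q>\lambda_{q+1}$ implies $\lambda_s>\lambda_{s+1}$. For each value $\lambda$ among $\lambda_1,\dots,\lambda_s$, the $v_j$ with $\lambda_j=\lambda$ then form an orthonormal basis of the whole $\lambda$-eigenspace, as do the corresponding $u_j$. The sums of $v_jv_j^\top$ and of $u_ju_j^\top$ over these indices are therefore the same projector, and $K=cK^\star$. □

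*Proof of Corollary 1.* By (4),

$$\|K_X-K\|^2\ge\|K_X\|^2-2\|K^\star\|\,\|K\|+\|K\|^2=\|K_X\|^2-\|K^\star\|^2+\big(\|K\|-\|K^\star\|\big)^2.$$

By (2), $\|K_X\|^2-\|K^\star\|^2=\|K_X-K^\star\|^2$, which proves (6). Consequently $K$ is a nearest point exactly when $\|K\|=\|K^\star\|$ and (4) is an equality. By Theorem 1(iii), this means that $K$ has the form (5) with $c=1$. □
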